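\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exa}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bT}{{\bf T}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bN}{{\bf N}}
\newcommand{\bC}{{\bf C}}
\newcommand{\bK}{{\bf K}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bP}{{\bf P}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent{\bf Proof:}\quad}
\newcommand{\eop}{\hfill\rule{9pt}{9pt}\medskip}

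\title{Mirror buffers in Stochastic Fluid-Fluid Models:\\ reflection groups and exact distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bean, O'Reilly and Palmowski analysed stochastic fluid-fluid models under an infinite sequence of boundary conditions at one buffer. We call a buffer a mirror if the first of these conditions implies all the others, under every exponential tilt by the remaining buffers. Consider $d\geq 2$ stable buffers with constant nonzero rates, such that no nontrivial linear combination of the net inputs is monotone. We prove that if every buffer is a mirror, then the changes of direction at local minima generate a finite reflection group which has the orthant as a chamber. Every finite reflection group of rank $d$ occurs. The joint stationary distribution is an explicit finite sum of exponentials. For $d=2$, under an additional invertibility condition, we obtain an exact integral formula for the first-return operator. Finally, in the class constructed by Bean, O'Reilly and Palmowski, we show that their first-return formula needs a further hypothesis, and we identify that hypothesis exactly.
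\end{abstract}

\section{Introduction}\label{sec:intro}

Buffers in a communication network, reservoirs in one catchment and the lines of an insurance company all respond to a common random environment. The stochastic fluid-fluid model (SFFM) of Bean and O'Reilly~\cite{BO} describes two such buffers. A single buffer can be analysed with finite matrices~\cite{BOT,Rog}, but a pair leads to a boundary value problem in a quadrant. Exact solutions are known mainly for ordered buffers, where one cannot be empty unless the other is. See Kella~\cite{Kel} for Markov-modulated input, and D\c{e}bicki, Dieker and Rolski~\cite{DDR} and Kella and Boxma~\cite{KB} for L\'evy input. General SFFMs are treated by discretisation~\cite{DG}.

Bean, O'Reilly and Palmowski~\cite{BOP} found a different route. Suppose that the initial level of the first buffer has an exponential density and an atom at zero. The generator then acts as a finite matrix, provided that an infinite sequence of boundary conditions holds. They constructed a class of models in which the first condition implies all the others. When this happens we say that the conditions {\em close}. In~\cite{BOP} the conditions are imposed on one buffer only. In this paper we ask what happens when they close at every buffer.

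We allow any number $d\geq 2$ of buffers. The model is as follows.
\begin{itemize}
\item The phase $\varphi(t)$ is an irreducible, right-continuous Markov chain on a finite set $\cS$, with generator $\bT$ and stationary vector $[\pi_i]$.
\item Phase $i$ has a velocity $v_i=(v_i^1,\ldots,v_i^d)$ with nonzero coordinates. The net input is $Z(t)=\int_0^tv_{\varphi(s)}ds$.
\item In phase $i$, the level $X_k(t)$ changes at rate $v_i^k$ if $X_k(t)>0$, and at rate $\max\{0,v_i^k\}$ if $X_k(t)=0$.
\end{itemize}
For $d=2$ we write $(X,Y)=(X_1,X_2)$ and $v_i=(c_i,r_i)$, which is the SFFM of~\cite{BOP}.

{\bf Assumption 1.} Every buffer is stable: $\sum_i\pi_iv_i^k<0$ for all $k$.

{\bf Assumption 2.} For every $p\in\RR^d\setminus\{0\}$ there is a phase $i$ with $p\cdot v_i>0$. That is, no nontrivial linear combination of the net inputs is monotone. In particular, ordered rates are excluded.

To follow buffer $k$ jointly with the others, one replaces $\bT$ by $\bT+\diag(p\cdot v_i)$ with $p_k=0$. We call buffer $k$ a {\em mirror} if its boundary conditions close for all such $p$. Lemma~\ref{lem:close} reduces this to two explicit identities. Our results are the following.
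\begin{itemize}
\item Under Assumptions 1--2, if all buffers are mirrors, then their changes of direction at local minima generate a finite reflection group $W$, and the orthant is a chamber of $W$ (Theorem~\ref{th:cox}). Thus two mirrors can only meet at an angle $\pi/m$ with $m$ an integer.
\item The stationary distribution is then a sum of $|W|$ exponential terms, whose coefficients are null vectors of $|\cS|\times|\cS|$ matrices (Theorem~\ref{th:stat}). Every finite reflection group of rank $d$ occurs (Theorem~\ref{th:exist}).
\item If also certain blocks of $\bT$ are invertible, the occupation kernel of the net input in the orthant is an explicit Fourier integral (Theorem~\ref{th:green}). For $d=2$ this gives the first-return operator $\Psi$ from every initial level and phase (Corollary~\ref{cor:psi}).
\item In the class constructed in~\cite{BOP}, the first-return formula of~\cite[Theorem 3]{BOP} holds for all the initial distributions admitted there if and only if $Y$ never changes direction when $X$ turns upwards (Theorem~\ref{th:bop}). It fails in both first-return examples of that paper.
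\end{itemize}
Mirrors are defined by equalities between parameters, so they form a special class. Apart from models built from independent buffers, we know of no earlier closed-form stationary distribution under Assumption 2.

Alternating sums over reflection groups have a long history. Gessel and Zeilberger~\cite{GZ} used them for lattice walks, and Grabiner and Magyar~\cite{GM} classified the walks to which that argument applies. Recent work on reflection groups for lattice walks in orthants includes~\cite{EHR,GHR}. The results closest to ours are the probabilities of staying forever in a chamber, found by Biane, Bougerol and O'Connell~\cite{BBO} for Brownian motion and by Lecouvey, Lesigne and Peign\'e~\cite{LLP} for random Littelmann paths. Dieker and Moriarty~\cite{DM} related the Brownian formula to stationary densities in a wedge. In~\cite{BBO,GZ,GM,LLP} the group is given in advance. Here it is deduced from the boundary conditions, and the law of the phase process need not be invariant under it.

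Section~\ref{sec:prelim} characterises mirrors. Section~\ref{sec:main} gives the classification of the groups and the stationary distribution, and Section~\ref{sec:return} treats the first return to level zero. Both end with examples. Section~\ref{sec:conc} concludes, and one algebraic lemma is proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\bC_k=\diag(v_i^k)$ and $\bT(p)=\bT+\diag(p\cdot v_i)$, so that
\[
[e^{\bT(p)t}]_{ij}=\EE_i[e^{p\cdot Z(t)};\varphi(t)=j].
\]
For real $p$, let $\Lambda(p)$ be the Perron eigenvalue of $\bT(p)$. It is convex and analytic, with $\Lambda(0)=0$, $\nabla\Lambda(0)=\sum_i\pi_iv_i$ and $\Lambda(p)\geq\max_i(T_{ii}+p\cdot v_i)$. Inequalities between vectors are entrywise.

Fix a buffer $k$ such that both sets $\cS^k_\pm=\{i:\pm v_i^k>0\}$ are nonempty. Subscripts $\pm$ refer to this partition. A jump from $\cS^k_-$ to $\cS^k_+$ is called a {\em trough} of buffer $k$. Put
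\[
\bQ(p)=|\bC_k|^{-1}\bT(p),\qquad \bQ=\bQ(0),\qquad \bN_k=\bQ_{-+}.
\]
The matrix $\bN_k$ records the rates of troughs, and is nonzero by irreducibility.

\subsection{The boundary conditions}

We measure time by the fluid that has flowed into or out of buffer $k$. (The clock in~\cite{BOP} is that of the other buffer, but the two are proportional in the class constructed there.) For a density $\bnu_0e^{-\lambda x}$ and an atom $\bP_0$ carried by $\cS^k_-$, the recursion and the boundary conditions of~\cite[Lemma 3]{BOP}, with $\bT(p)$ in place of $\bT$, read
\begin{align}
\bnu_{n+1}&=\bnu_n\big(\bQ(p)+\lambda|\bC_k|^{-1}\bC_k\big),\qquad
\bP_{n+1}=\bP_n\bQ_{--}(p)+(\bnu_n)_-,\label{eq:rec}\\
(\bnu_n)_+&=\bP_n\bN_k,\qquad n\geq 0.\label{eq:bc}
\end{align}
They {\em close at $p$} if there is a real $\lambda$ such that, for all vectors $\bnu_0,\bP_0$, condition~\eqref{eq:bc} for $n=0$ implies~\eqref{eq:bc} for every $n$. Buffer $k$ is a {\em mirror} if they close at every $p\in\RR^d$ with $p_k=0$.

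\begin{lem}\label{lem:close}
Buffer $k$ is a mirror if and only if there are $\alpha_k\in\RR^d$ and $\beta_k\in\RR$ such that
\begin{align}
&\frac{v_j}{|v_j^k|}-\frac{v_i}{|v_i^k|}=\alpha_k\quad\text{whenever } i\in\cS^k_-,\ j\in\cS^k_+,\ T_{ij}>0,\tag{M1}\label{M1}\\
&\bQ_{--}\bN_k=\bN_k(\bQ_{++}+\beta_k\bI).\tag{M2}\label{M2}
\end{align}
In that case, with $\ell_k(p)=\beta_k-p\cdot\alpha_k$, we have for all $p\in\mathbb{C}^d$
\begin{equation}\label{eq:inter}
\bQ_{--}(p)\bN_k=\bN_k\big(\bQ_{++}(p)+\ell_k(p)\bI\big).
\end{equation}
\end{lem}
\pf If~\eqref{eq:bc} holds for $n$, then~\eqref{eq:rec} gives
\[
(\bnu_{n+1})_+-\bP_{n+1}\bN_k=\bP_n\big[\bN_k(\bQ_{++}(p)+\lambda\bI)-\bQ_{--}(p)\bN_k\big].
\]
So the conditions close at $p$ exactly when the bracket vanishes for some $\lambda$. At $p=0$ this is~\eqref{M2}. Given~\eqref{M2}, the $(i,j)$ entry of the bracket is
\[
[\bN_k]_{ij}\Big(\lambda-\beta_k+p\cdot\big(v_j/|v_j^k|-v_i/|v_i^k|\big)\Big).
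\]
The vector in this expression always has $k$th coordinate $2$. Hence a suitable $\lambda$ exists for every $p$ with $p_k=0$ exactly when~\eqref{M1} holds. The same expression gives~\eqref{eq:inter}.\eop

\subsection{The reflections of a mirror}

Let $\varepsilon_k$ be the $k$th coordinate vector. For a mirror $k$ define
\[
s_kv=v-v^k\alpha_k,\qquad \sigma_kp=p+\ell_k(p)\varepsilon_k .
\]
Since $\alpha_k^k=2$, both maps are involutions. Condition~\eqref{M1} says that, at a trough $i\to j$, the velocity $v_j$ is a positive multiple of $s_kv_i$.

\begin{lem}\label{lem:basic}
Let buffer $k$ be a mirror.
\begin{itemize}
\item[(a)] The matrix $\bN_k$ has no zero row and no zero column.
\item[(b)] If $p$ is real, $\bu>0$ and $\bu\bT(p)=0$, then there is $\bu^*>0$ with $\bu^*\bT(\sigma_kp)=0$ and $\bu^*_+=\bu_+$. In particular, $\sigma_k$ preserves the set $\{\Lambda=0\}$.
\item[(c)] Buffer $k$ is stable if and only if $\beta_k>0$.
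\end{itemize}
\end{lem}
\pf Write $\bN=\bN_k$.

(a) If row $i$ of $\bN$ is zero, then row $i$ of~\eqref{M2} gives $\sum_{i'\in\cS^k_-\setminus\{i\}}Q_{ii'}\bN_{i'\cdot}=0$, a sum of nonnegative terms. So the chain cannot leave the set of phases with a zero row, and this set is empty by irreducibility. In the same way, the chain cannot enter the set of phases with a zero column.

(b) Write ${\bf A}=\bQ(p)$, ${\bf A}^*=\bQ(\sigma_kp)$ and $\bg=\bu|\bC_k|$. The two matrices have the same off-diagonal blocks, while ${\bf A}^*_{++}={\bf A}_{++}+\ell_k(p)\bI$ and ${\bf A}^*_{--}={\bf A}_{--}-\ell_k(p)\bI$. By~\eqref{eq:inter},
\[
{\bf A}_{--}\bN=\bN{\bf A}^*_{++},\qquad {\bf A}^*_{--}\bN=\bN{\bf A}_{++}.
\]
By (a), $\bg_+{\bf A}_{++}=-\bg_-\bN<0$, so $e^{{\bf A}_{++}x}\to0$ as $x\to\infty$. Since $e^{{\bf A}^*_{--}x}\bN{\bf 1}=\bN e^{{\bf A}_{++}x}{\bf 1}$ and $\bN{\bf 1}>0$, also $e^{{\bf A}^*_{--}x}\to0$. We may therefore set
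\[
\bg^*_-=\bg_+{\bf A}_{+-}(-{\bf A}^*_{--})^{-1}=\bg_-{\bf A}_{--}({\bf A}^*_{--})^{-1}\geq0 .
\]
Then $\bg^*_-\bN=\bg_-\bN{\bf A}^*_{++}{\bf A}_{++}^{-1}=-\bg_+{\bf A}^*_{++}$. Thus $\bu^*=[\bg_+\ \ \bg^*_-]\,|\bC_k|^{-1}$ is a nonzero, nonnegative left null vector of $\bT(\sigma_kp)$. By irreducibility it is positive, and $\Lambda(\sigma_kp)=0$.

(c) The function $s\mapsto\Lambda(s\varepsilon_k)$ is convex and analytic, vanishes at $0$, and tends to $\infty$ as $|s|\to\infty$. It has at most two zeros, and by (b) its zero set is invariant under $s\mapsto\beta_k-s$. So this set is $\{0,\beta_k\}$, and the derivative at $0$ is negative exactly when $\beta_k>0$.\eop

\section{Main result}\label{sec:main}

We first show that several mirrors can coexist only in very particular positions. Let $W$ be the group generated by $s_1,\ldots,s_d$.

\begin{thm}\label{th:cox}
Suppose that Assumptions 1--2 hold and that every buffer is a mirror. Then, for a suitable inner product, $W$ is a finite reflection group with simple roots $\alpha_1,\ldots,\alpha_d$ and fundamental chamber $(0,\infty)^d$. In particular, for $k\neq l$ there is an integer $m_{kl}\geq2$ such that
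\[
\alpha_k^l\leq0,\qquad \alpha_k^l\,\alpha_l^k=4\cos^2(\pi/m_{kl}).
\]
Moreover, the set $\cS_\uparrow=\bigcap_k\cS^k_+$ of phases in which all levels increase is nonempty.
\end{thm}

\begin{Remark}
Finiteness of $W$ alone would allow any rational multiple of $\pi$ as the angle between two faces. Angles such as $2\pi/5$ or $2\pi/3$, for which the method of images fails, are ruled out in Step (iii) below.
\end{Remark}

\pf {\bf Step (i): an invariant inner product.} The convex set $\Omega=\{\Lambda\leq0\}$ is compact by Assumption 2. By Assumption 1, $\Lambda$ takes negative values, so $\Omega$ has nonempty interior and $\Lambda<0$ there. Since $\Omega$ is the convex hull of $\{\Lambda=0\}$, Lemma~\ref{lem:basic}(b) gives $\sigma_k\Omega=\Omega$. Hence every $\sigma_k$ fixes the centroid $\rho$ of $\Omega$. It follows that
\begin{equation}\label{eq:rho}
\rho\cdot\alpha_k=\beta_k,\qquad \Lambda(\rho)<0,\qquad (\sigma_kp-\rho)\cdot v=(p-\rho)\cdot s_kv .
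\end{equation}
So every $s_k$ preserves the inner product
\[
\langle v,v'\rangle=\int_\Omega\big((p-\rho)\cdot v\big)\big((p-\rho)\cdot v'\big)\,dp .
\]
Norms and angles refer to this inner product from now on. We have $v^k=2\langle v,\alpha_k\rangle/\|\alpha_k\|^2$, so the $\alpha_k$ are inward normals of the faces of the orthant, and form a basis.

Call $v_i/\|v_i\|$ the {\em direction} of phase $i$. By~\eqref{M1} and Lemma~\ref{lem:basic}(a), $W$ permutes the finite set of directions. This set spans $\RR^d$ by Assumption 2, so $W$ is finite. Fix $z\in(0,\infty)^d$ and take a direction $\eta$ that maximises $\langle\eta,z\rangle$. If $\eta^k<0$, then $\langle s_k\eta,z\rangle>\langle\eta,z\rangle$. So all coordinates of $\eta$ are positive, and $\cS_\uparrow\neq\varnothing$.

{\bf Step (ii): reflecting a transition.} For directions $\eta\neq\eta'$, define the $\cS\times\cS$ matrix $\bK[\eta,\eta']$ as follows. Its $(i,j)$ entry is $T_{ij}/(\|v_i\|\,\|\eta-\eta'\|)$ if $i$ has direction $\eta$ and $j$ has direction $\eta'$, and is zero otherwise. Pad $\bN_k$ with zeros to the same size. Condition~\eqref{M1} gives
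\begin{equation}\label{eq:NK}
\bN_k=\|\alpha_k\|\sum_{\eta:\,\eta^k>0}\bK[s_k\eta,\eta],
\end{equation}
and every summand is nonzero by Lemma~\ref{lem:basic}(a). Let $\eta\neq\eta'$ both have positive $k$th coordinate. Since $s_k$ preserves $\|\eta-\eta'\|$ and $|\eta^k|$, the block $(s_k\eta,\eta')$ of~\eqref{M2} is
\begin{equation}\label{eq:move}
\bK[s_k\eta,s_k\eta']\,\bN_k=\bN_k\,\bK[\eta,\eta'].
\end{equation}
By Lemma~\ref{lem:basic}(a) and nonnegativity, $\bK[\eta,\eta']\neq0$ then implies $\bK[s_k\eta,s_k\eta']\neq0$.

{\bf Step (iii): the angles.} Fix $k\neq l$. By the angle of a vector we mean the polar angle, modulo $2\pi$, of its projection on the plane spanned by $\alpha_k,\alpha_l$. We choose it so that $v^k>0$ corresponds to $(0,\pi)$ and $v^l>0$ to $(\omega-\pi,\omega)$, where $\omega\in(0,\pi)$ is the angle between the two faces. Then $s_k$ acts by $\vartheta\mapsto-\vartheta$ and $s_l$ by $\vartheta\mapsto2\omega-\vartheta$. Put $(k_1,k_2,k_3,\ldots)=(l,k,l,\ldots)$ and $w_{(n)}=s_{k_n}\cdots s_{k_1}$, with $w_{(0)}=1$. Since $w_{(2)}$ is the rotation by $-2\omega$,
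\begin{equation}\label{eq:Pi}
(w_{(n-1)}v)^{k_n}>0\iff\text{the angle of $v$ lies in }\Pi_n=(n\omega-\pi,\,n\omega).
\end{equation}

Let $\eta$ be the direction of a phase in $\cS_\uparrow$, with angle $\vartheta\in(0,\omega)$. After exchanging $k$ and $l$ if necessary, $\vartheta\geq\omega/2$. The directions $s_k\eta,\eta$ have angles $-\vartheta,\vartheta$, and $\bK[s_k\eta,\eta]\neq0$. Let $n\geq 1$ be the integer with
\[
\pi-\vartheta\leq n\omega<\pi-\vartheta+\omega .
\]
Both angles lie in $\Pi_1,\ldots,\Pi_{n-1}$. Applying Step (ii) $n-1$ times gives
\[
\bK[w_{(n-1)}s_k\eta,\,w_{(n-1)}\eta]\neq0 .
\]
Now $\vartheta\in\Pi_n$, because $n\omega-\pi<\omega-\vartheta\leq\vartheta<n\omega$. Also $-\vartheta\notin\Pi_n$, because $n\omega-2\pi<-\vartheta\leq n\omega-\pi$. Directions have nonzero coordinates, so by~\eqref{eq:Pi} the transitions just found are troughs of buffer $k_n$. By~\eqref{M1}, the reflection $w_{(n-1)}^{-1}s_{k_n}w_{(n-1)}$ maps $s_k\eta$ to $\eta$. Its axis has angle $n\omega$, so $2n\omega+\vartheta\equiv\vartheta$ modulo $2\pi$. Since $0<n\omega<2\pi$, we obtain $\omega=\pi/n$.

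Thus the vectors $\alpha_k/\|\alpha_k\|$ have Gram matrix $[-\cos(\pi/m_{kl})]$, with $m_{kk}=1$ and integers $m_{kl}\geq2$. They therefore define the geometric representation of a Coxeter system, in which they are the simple roots~\cite[Sections 5.3--5.4]{Hum}. The chamber $\{v:\langle v,\alpha_k\rangle>0\text{ for all }k\}$ is the open orthant.\eop

We can now give the stationary distribution. Let $\rho$ be the unique solution of $\rho\cdot\alpha_k=\beta_k$, $k=1,\ldots,d$. For $w\in W$ define $p_w\in\RR^d$ by $p_w\cdot x=\rho\cdot(x-wx)$.

\begin{thm}\label{th:stat}
Under the assumptions of Theorem~\ref{th:cox}, for each $w\in W$ there is a unique row vector $\bu_w$ such that $\bu_w\bT(p_w)=0$ and $[\bu_w]_j=\pi_j$ for $j\in\cS_\uparrow$. In the stationary regime, for $x\in[0,\infty)^d$,
\begin{equation}\label{eq:stat}
\big[\PP(X_1\leq x^1,\ldots,X_d\leq x^d,\ \varphi=j)\big]_{j\in\cS}=\sum_{w\in W}\det(w)\,e^{-p_w\cdot x}\,\bu_w .
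\end{equation}
\end{thm}

\begin{Remark}
Given $\varphi=j\in\cS_\uparrow$, the distribution function is $\sum_w\det(w)e^{-\rho\cdot(x-wx)}$. It depends on the model only through the $\alpha_k$ and $\beta_k$. It is also the probability that a Brownian motion with a suitable drift, started at $x$, never leaves the chamber~\cite{BBO,DM}. So in these phases the levels have exactly the stationary law of $d$ correlated Brownian queues.
\end{Remark}

\pf By~\eqref{eq:rho}, $\sigma_kp_w=p_{ws_k}$. Start from $p=0$ and the vector $[\pi_i]$, and apply Lemma~\ref{lem:basic}(b) along a word for $w$. This gives a positive left null vector of $\bT(p_w)$ that equals $\pi_j$ on $\cS_\uparrow$. It is unique, since the Perron eigenvalue is simple and $\cS_\uparrow\neq\varnothing$. By uniqueness and the same lemma, $\bu_w$ and $\bu_{ws_k}$ agree on $\cS^k_+$.

Let ${\bf F}(x)$ be the right-hand side of~\eqref{eq:stat}. It has three properties.
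\begin{itemize}
\item We have $\sum_k(\partial{\bf F}/\partial x^k)\bC_k={\bf F}\bT$, since $\bu_w\bT(p_w)=0$.
\item If $x^k=0$ and $j\in\cS^k_+$, then $F_j(x)=0$, since the terms $w$ and $ws_k$ cancel.
\item The function ${\bf F}$ is bounded on the orthant, and $F_j(x)\to\pi_j$ as $\min_kx^k\to\infty$. Indeed, for $x$ in the open chamber and $w\neq1$, the vector $x-wx$ is a nonzero, nonnegative combination of the $\alpha_k$~\cite[Section 1.12]{Hum}. As $\rho\cdot\alpha_k=\beta_k>0$, we get $p_w\geq0$ and $p_w\neq0$.
\end{itemize}

Let $\widehat\varphi$ be the time reversal of the stationary phase process, and $\widehat Z(t)=\int_0^tv_{\widehat\varphi(s)}ds$. By Loynes' construction, the stationary levels are $X_k=\sup_{t\geq0}\widehat Z^k(t)$, jointly with $\varphi=\widehat\varphi(0)$. Let $\widehat\tau$ be the exit time of $x-\widehat Z(t)$ from $[0,\infty)^d$. By the first and third properties,
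\[
F_{\widehat\varphi(t)}\big(x-\widehat Z(t)\big)\big/\pi_{\widehat\varphi(t)},
\]
stopped at $\widehat\tau$, is a bounded martingale. If $\widehat\tau<\infty$, then at time $\widehat\tau$ some coordinate $k$ is zero and the phase is in $\cS^k_+$, so the martingale equals $0$. If $\widehat\tau=\infty$, it tends to $1$ by Assumption 1. Hence $F_j(x)/\pi_j=\PP(\widehat\tau=\infty\mid\widehat\varphi(0)=j)$, which is~\eqref{eq:stat}.\eop

The next theorem shows that there are no further restrictions on the $\alpha_k$ and $\beta_k$.

\begin{thm}\label{th:exist}
Let $W$ be a finite reflection group of rank $d$ on a $d$-dimensional Euclidean space, with simple roots $\alpha_k$ of any lengths. Use the coordinates $v^k=2\langle v,\alpha_k\rangle/\|\alpha_k\|^2$, and let $\beta_1,\ldots,\beta_d>0$. There is a model with $|W|$ phases that satisfies Assumptions 1--2, in which each buffer $k$ is a mirror with parameters $\alpha_k,\beta_k$ and each $\bN_k$ is invertible.
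\end{thm}

\begin{Remark}
The chain constructed below descends the Bruhat order. Its paths are a continuous analogue of the Lakshmibai--Seshadri paths of~\cite{Lit}, and its rates are modelled on the coefficients in Chevalley's formula. Continuous path models for finite Coxeter groups were developed in~\cite{BBO2}.
\end{Remark}

\pf Take $\cS=W$ and $v_w=w\xi$, where $\xi\in(0,\infty)^d$. Then all rates are nonzero, and $w\in\cS^k_-$ exactly when $s_kw$ is shorter than $w$. The velocities span the space and sum to zero, so Assumption 2 holds.

Let $w_0$ be the longest element. Put $A_{ww'}=\|v_w-v_{w'}\|$ if $w$ covers $w'$ in the Bruhat order. Let $A_{1,w_0}$ be any positive number, and let all other entries be zero. Every element lies on a maximal chain from $w_0$ to $1$, so ${\bf A}$ is irreducible. The lifting property~\cite[Proposition 2.2.7]{BB} gives two facts:
\begin{itemize}
\item $w\in\cS^k_-$ covers $w'\in\cS^k_+$ if and only if $w'=s_kw$;
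\item for $w,w'\in\cS^k_-$, $w$ covers $w'$ if and only if $s_kw$ covers $s_kw'$.
\end{itemize}
The entry $A_{1,w_0}$ lies in the $(+,-)$ block for every $k$. Hence ${\bf A}$, in place of $\bT$, satisfies~\eqref{M1}, and its matrix $\bN_k$ is $\|\alpha_k\|$ times the matrix of the bijection $w\mapsto s_kw$. As $s_k$ is an isometry and preserves $|v^k|$, the matrix ${\bf A}-a\bI$ satisfies~\eqref{M2} with constant $0$, for every real $a$.

Choose $\rho$ with $\rho\cdot\alpha_k=\beta_k$. Let $a$ and ${\bf h}>0$ be the Perron eigenvalue and right eigenvector of ${\bf A}-\diag(\rho\cdot v_w)$. Then
\[
\bT=\diag({\bf h})^{-1}\big({\bf A}-a\bI-\diag(\rho\cdot v_w)\big)\diag({\bf h})
\]
is an irreducible generator. It satisfies~\eqref{M2} with constant $\beta_k$, by~\eqref{eq:inter} for ${\bf A}-a\bI$ at $p=-\rho$. Assumption 1 follows from Lemma~\ref{lem:basic}(c).\eop

Conditions~\eqref{M1}--\eqref{M2} do not involve the destination of a jump from $\cS_\uparrow$ to $\bigcap_k\cS^k_-$. So one may take any number of these models, with the same $\alpha_k,\beta_k$ but different $\xi$ and $A_{1,w_0}$, and switch between them at such jumps according to any irreducible stochastic matrix. All buffers remain mirrors.

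\subsection{Numerical example}

\begin{exa}\label{ex:hex}\rm
Let $d=2$ and $\cS=\{1,\ldots,6\}$, with
\[
\begin{array}{c|rrrrrr}
i&1&2&3&4&5&6\\\hline
c_i&-1&1&-2&-1&2&1\\
r_i&-1&-2&1&2&-1&1
\end{array}
\qquad
\bT=\left[\begin{array}{rrrrrr}
-2&1&1&0&0&0\\
0&-3&0&2&1&0\\
0&0&-3&1&2&0\\
0&0&0&-5&0&5\\
0&0&0&0&-5&5\\
6&0&0&0&0&-6
\end{array}\right].
\]
There are velocities in all four quadrants, so Assumption 2 holds. For $X$ we have $\cS^1_-=\{1,3,4\}$, $\cS^1_+=\{2,5,6\}$, $\bN_1=\diag(1,1,5)$ and
\[
\bQ_{--}\bN_1=\left[\begin{array}{rrr}-2&1&0\\0&-3/2&5/2\\0&0&-25\end{array}\right]=\bN_1(\bQ_{++}+\bI).
\]
The troughs $1\to2$, $3\to5$ and $4\to6$ all give $\alpha_1=(2,-1)$. So $X$ is a mirror with $\beta_1=1$. By symmetry, $Y$ is a mirror with $\alpha_2=(-1,2)$ and $\beta_2=1$. Here $m_{12}=3$, and Theorem~\ref{th:stat} gives
\begin{align*}
36\,\big[\PP(X\leq x,Y\leq y,\varphi=j)\big]_j={}&[15,5,5,3,3,5]-[5,1,1,1,1,5]\,e^{-2x-2y}\\
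&-[10,5,2,2,3,5]\,e^{-x}-[10,2,5,3,2,5]\,e^{-y}\\
&+[6,1,2,2,1,5]\,e^{-x-2y}+[6,2,1,1,2,5]\,e^{-2x-y}.
\end{align*}
Each buffer is empty with probability $1/4$, and both are empty with probability $1/18$. Further,
\[
\PP(X>x,Y>y)=\big(17e^{-x-2y}+17e^{-2x-y}-14e^{-2x-2y}\big)/36,
\]
and the correlation coefficient of $X$ and $Y$ is $-1/5$.
\end{exa}

\section{First return to level zero}\label{sec:return}

For $d=2$, let $\theta=\inf\{t>0:Z^2(t)=0\}$. If $Y(0)=0$ and $r_{\varphi(0)}>0$, this is the end of the busy period of $Y$. Almost surely the phase does not jump at $\theta$. The first-return operator is the kernel
\[
\Psi_{ij}(x,\mathcal{A})=\PP(\theta<\infty,\,X(\theta)\in\mathcal{A},\,\varphi(\theta)=j\mid X(0)=x,\,\varphi(0)=i),\qquad r_i>0>r_j.
\]

\subsection{Models in which every buffer is a mirror}

We start with general $d$. For $z\in[0,\infty)^d$, let $\tau$ be the exit time of $z+Z(t)$ from $[0,\infty)^d$. For a bounded measurable function $f$ with values in the column vectors indexed by $\cS$, put
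\[
[Gf]_i(z)=\EE_i\int_0^\tau f_{\varphi(t)}(z+Z(t))\,dt .
\]
Under Assumption 1, $G$ is a finite kernel. It does not charge the boundary, since the rates are nonzero. So it is determined by its action on smooth functions with compact support in $(0,\infty)^d$.

Suppose that each $\bN_k$ is square and invertible. Let $\bDelta_k$ be the $\cS\times\cS$ matrix whose block $\cS^k_+\times\cS^k_-$ is $\bN_k^{-1}$ and whose other blocks are zero. For a column-vector function ${\bf h}$ define
\[
(\cR_k{\bf h})(p)=\big(\bI-\ell_k(p)\bDelta_k\big)\,{\bf h}(\sigma_kp).
\]

\begin{lem}\label{lem:rep}
Under the assumptions of Theorem~\ref{th:cox}, with every $\bN_k$ invertible, the operator $\cR_w=\cR_{k_1}\cdots\cR_{k_n}$ depends only on $w=s_{k_1}\cdots s_{k_n}$.
\end{lem}
The proof is in the Appendix.

\begin{thm}\label{th:green}
Under the assumptions of Lemma~\ref{lem:rep}, let $f$ be smooth with compact support in $(0,\infty)^d$. Put $\widehat f(p)=\int e^{-p\cdot z}f(z)dz$ and ${\bf h}(p)=-\bT(p)^{-1}\widehat f(p)$. Then, for $z\in[0,\infty)^d$,
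\begin{equation}\label{eq:green}
Gf(z)=\frac{1}{(2\pi)^d}\int_{\RR^d}e^{p\cdot z}\sum_{w\in W}\det(w)\,(\cR_w{\bf h})(p)\,dq,\qquad p=\rho+{\rm i}q .
\end{equation}
\end{thm}

\begin{Remark}
The term $w=1$ is the occupation kernel without boundaries, and the other terms are its images. Because of the polynomial factors in $\cR_w$, the image of a source involves derivatives of that source, placed in other phases.
\end{Remark}

\pf Let $H(z)$ be the right-hand side of~\eqref{eq:green}. On the contour, $|e^{\bT(p)t}|\leq e^{\bT(\rho)t}$ entrywise. Since $\Lambda(\rho)<0$, the inverse $\bT(p)^{-1}$ exists and is bounded there. Each $\sigma_k$ preserves the contour and the measure $dq$, and $\widehat f$ decreases rapidly along the contour. Hence $H$ is smooth and $|H(z)|\leq Ce^{\rho\cdot z}$ for a constant $C$.

{\bf Step (i): the boundary.} Let $\widehat H=\sum_w\det(w)\cR_w{\bf h}$. Lemma~\ref{lem:rep} gives $\cR_k\widehat H=-\widehat H$. The rows of $\bDelta_k$ indexed by $\cS^k_-$ vanish, so $\widehat H_i(\sigma_kp)=-\widehat H_i(p)$ for $i\in\cS^k_-$. If $z^k=0$, then $(\sigma_kp)\cdot z=p\cdot z$, and therefore $H_i(z)=0$.

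{\bf Step (ii): the interior.} Block multiplication and~\eqref{eq:inter} give
\[
\bQ(p)\big(\bI-\ell_k(p)\bDelta_k\big)=\big(\bI-\ell_k(p)\bDelta_k\big)\bQ(\sigma_kp).
\]
Define $p^w$ by $(p^w-\rho)\cdot v=(p-\rho)\cdot wv$. Applying the last identity along a word for $w$ gives
\[
\bT(p)(\cR_w{\bf h})(p)=-{\bf E}_w(p)\widehat f(p^w),
\]
where ${\bf E}_w$ is a polynomial matrix and ${\bf E}_1=\bI$. Now
\[
\widehat f(p^w)=\int e^{-p\cdot wz}\,e^{-\rho\cdot(z-wz)}f(z)\,dz
\]
is the transform of a smooth function supported in $w(0,\infty)^d$, and multiplication by ${\bf E}_w$ corresponds to a differential operator. By Theorem~\ref{th:cox}, this support misses the closed orthant unless $w=1$. Hence
\[
\sum_k\bC_k\frac{\partial H}{\partial z^k}+\bT H=-f\quad\text{on }[0,\infty)^d .
\]

{\bf Step (iii).} Apply Dynkin's formula to $H_{\varphi(t)}(z+Z(t))$ at time $t\wedge\tau$. At time $\tau$ some coordinate $k$ is zero and the phase is in $\cS^k_-$, so this term vanishes by Step (i). The contribution of $\{t<\tau\}$ is at most $C\,\EE_ie^{\rho\cdot Z(t)}$, which tends to $0$. Letting $t\to\infty$ gives $H=Gf$.\eop

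\begin{cor}\label{cor:psi}
Let $d=2$, under the assumptions of Lemma~\ref{lem:rep}, and let $G$ be the kernel determined by~\eqref{eq:green}. Let $r_i>0>r_j$, and let $\phi$ be smooth with compact support in $(0,\infty)$. Put $f(x,y)=(\phi'(x)\bC_1+\phi(x)\bT){\bf e}_j$, where ${\bf e}_j$ is the $j$th unit column. Then, for every $x\geq0$,
\[
\int_0^\infty\phi(u)\,\Psi_{ij}(x,[0,u])\,du=\int_x^\infty[Gf]_i(x',0)\,dx' .
\]
\end{cor}
\pf Apply Dynkin's formula to $\phi(x){\bf e}_j$ at time $\tau$. Since $i\neq j$ and $\phi(0)=0$,
\[
[Gf]_i(x',0)=\EE_i\Big[\phi(x'+Z^1(\theta));\ \varphi(\theta)=j,\ x'+\min_{t\leq\theta}Z^1(t)\geq0\Big].
\]
Also $X(\theta)=Z^1(\theta)+\max\{x,-\min_{t\leq\theta}Z^1(t)\}$. So integration over $x'\geq x$ gives $\EE_i[\int_{X(\theta)}^\infty\phi(u)du;\,\varphi(\theta)=j]$, which is the left-hand side.\eop

\subsection{The formula of Bean, O'Reilly and Palmowski}

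In this subsection $d=2$, and Assumptions 1--2 are not imposed. Write $\bC=\bC_1$, ${\bf R}=\bC_2$, $\bN=\bN_1$ and $\cS_\pm=\cS^1_\pm$. After a change of clock and of the unit of $X$, the class of~\cite[Theorem 2]{BOP} consists of the models with
\begin{equation}\label{eq:class}
|c_i|=|r_i|=1,\qquad
\bT=\left[\begin{array}{cc}-(b+\beta)\bI&\bT_{+-}\\ \bN&-b\bI\end{array}\right],\qquad b,\beta>0 .
\end{equation}
An initial distribution of $(X,\varphi)$ is {\em admissible} if it has a density $\bnu e^{-\beta x}$ and an atom $\bP$ at zero, with $\bP_+=0$ and $\bnu_+=\bP_-\bN$. Let $V$ be the linear span of these distributions.

Put $[\bPhi_s]_{ij}=\EE_i[e^{sZ^1(\theta)};\theta<\infty,\varphi(\theta)=j]$, and let $\bPsi_s$ be its block from $\{r>0\}$ to $\{r<0\}$. The matrix $\bT+\beta\bC$ annihilates the column equal to $b+\beta$ on $\cS_+$ and to $b$ on $\cS_-$, so it is diagonally similar to a generator. Hence $\bPhi_\beta$ is finite. For $s\in\{0,\beta\}$, the standard Riccati equation~\cite{BOT,Rog} says that the row space of $[\bI\ \ \bPsi_s]$ is invariant under $(\bT+s\bC){\bf R}$. Theorem 3 of~\cite{BOP} asserts, outside the null recurrent case, that for admissible initial distributions
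\begin{equation}\label{eq:bop}
\big[\PP(\theta<\infty,X(\theta)\leq u,\varphi(\theta)=j)\big]_j=\Big(\bP+\frac{\bnu}{\beta}\Big)\bPhi_0-e^{-\beta u}\,\frac{\bnu}{\beta}\,\bPhi_\beta,\qquad u>0 .
\end{equation}

\begin{thm}\label{th:bop}
For a model~\eqref{eq:class}, formula~\eqref{eq:bop} holds for every admissible initial distribution if and only if $r_i=r_j$ at every trough $i\to j$ of $X$. Equivalently, $X$ is a mirror with $\alpha_1=(2,0)$.
\end{thm}

\begin{Remark}
The derivation in~\cite{BOP} passes to a generator tilted by the upward shift of $Y$, for which the boundary conditions need not hold. The positive half of Theorem~\ref{th:bop} is a relative of Burke's theorem, in the form given by Draief, Mairesse and O'Connell~\cite{DMO}.
\end{Remark}

\pf {\bf Step (i): sufficiency.} The forward equations of $(X,\varphi)$ are solved by
\[
\frac{d\bnu}{dt}=\bnu(\bT+\beta\bC),\qquad \frac{d\bP_-}{dt}=-b\bP_-+\bnu_-,
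\]
because these equations preserve $\bnu_+=\bP_-\bN$. So $V$ is invariant under the evolution, as in~\cite[Theorems 1--2]{BOP}. If $r_i=r_j$ at all troughs, $V$ is also invariant under restriction to $\{r>0\}$ and to $\{r<0\}$. The Markov property then gives
\[
\PP(E,\,X(t)>u,\,\varphi(t)=j)=\frac{e^{-\beta u}}{\beta}\sum_i\nu_i\,\EE_i[e^{\beta Z^1(t)};E,\,\varphi(t)=j]
\]
for each event $E$ that prescribes $r_{\varphi(s)}$ at finitely many times $s\leq t$. By a monotone class argument this holds for all $E\in\sigma(r_{\varphi(s)}:s\leq t)$. Take $E=\{t-2^{-n}<\theta\leq t\}$ and sum over the multiples $t$ of $2^{-n}$ up to an integer $M$. Let $n\to\infty$ and then $M\to\infty$. This gives~\eqref{eq:bop} at continuity points $u$, and so for all $u$.

{\bf Step (ii): a consequence of the formula.} Suppose that~\eqref{eq:bop} holds for all admissible distributions. Let $\cS_1,\ldots,\cS_4$ be the sets of phases in which $(c_i,r_i)$ equals $(1,1)$, $(-1,1)$, $(-1,-1)$ and $(1,-1)$, respectively. For the rest of this proof, numerical subscripts on bold symbols denote the corresponding blocks. We must show that $\bN_{31}=0$ and $\bN_{24}=0$. Replacing $r$ by $-r$ preserves~\eqref{eq:bop} and exchanges these two claims. So we only prove $\bN_{31}=0$, and may assume $\cS_1,\cS_3\neq\varnothing$.

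We use two elementary facts. First, $X(\theta)>0$ almost surely on $\{\varphi(\theta)\in\cS_+\}$. Second, $[\bPhi_0]_{ij}>0$ whenever $r_ir_j<0$, since the chain may stay in $i$ for a long time, pass quickly to $j$ and stay there.

Suppose $\cS_4=\varnothing$. Take an admissible distribution with $\bnu_-=0$ and with $\bP\neq0$ carried by $\cS_3$. Then~\eqref{eq:bop} gives $X(\theta)$ an atom at zero in $\cS_1$, which is impossible. So $\cS_4\neq\varnothing$.

Call a pair of row vectors $(\ba,\bnu)$ on $\cS$ {\em complete} if $\ba+\bnu/\beta$ lies in the row space of $[\bI\ \ \bPsi_0]$ and $\bnu$ lies in that of $[\bI\ \ \bPsi_\beta]$. A complete pair is determined linearly by its {\em input}, which is its restriction to $\cS_1\cup\cS_2$. Its restriction to $\cS_3\cup\cS_4$ is the atom and the density coefficient of $X(\theta)$ predicted by~\eqref{eq:bop}. The inputs that come from $V$ are those with
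\begin{equation}\label{eq:input}
\ba_1=0,\qquad \bnu_1-\ba_2\bN_{21}\in\text{the row space of }\bN_{31}.
\end{equation}
By the first fact and linearity, $\ba_4=0$ for every complete pair that satisfies~\eqref{eq:input}.

Take such a pair. By the Riccati equations, the pair $\ba'=(\ba\bT-\bnu\bC){\bf R}$, $\bnu'=\bnu(\bT+\beta\bC){\bf R}$ is also complete. From~\eqref{eq:class},
\begin{align*}
\ba'_1&=\ba_2\bN_{21}+\ba_3\bN_{31}-\bnu_1,&\ba'_2&=\bnu_2-b\ba_2,\\
\ba'_4&=\bnu_4-\ba_2\bN_{24}-\ba_3\bN_{34},&\bnu'_1&=\bnu_2\bN_{21}+\bnu_3\bN_{31}-b\bnu_1.
\end{align*}
So $\bnu_1'-\ba_2'\bN_{21}$ lies in the row space of $\bN_{31}$. The input of $(\ba',\bnu')$ is therefore the sum of an input satisfying~\eqref{eq:input} and the atom $\ba'_1$. It follows that $\ba'_4=\ba'_1[\bPsi_0]_{14}$. When $\ba_2=0$, this reads
\begin{equation}\label{eq:key}
\bnu_4-\ba_3\bN_{34}=(\ba_3\bN_{31}-\bnu_1)[\bPsi_0]_{14},\qquad\text{where }[\bPsi_0]_{14}>0 .
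\end{equation}

{\bf Step (iii): necessity.} Suppose first that $\cS_2=\varnothing$, and take $\bnu_1$ to be the sum of the rows of $\bN_{31}$. Here $X-Z^2$ is nondecreasing, so $X(\theta)\geq X(0)>0$ for a start in $\cS_1$. Hence $\ba_3=0$. As $\bnu_4\geq0$, equation~\eqref{eq:key} forces $\bnu_1=0$, and so $\bN_{31}=0$.

Suppose now that $\cS_2\neq\varnothing$. Start in a phase of $\cS_2$ with density $\beta e^{-\beta x}$. This is admissible, with $\ba_2=0$ and $\bnu_1=0$. We have $\ba_3>0$, since the chain may stay in its initial phase until long after $X$ empties, and then pass quickly to any phase of $\cS_3$. By~\eqref{eq:key}, it remains to show that $\bnu_4\leq\ba_3\bN_{34}$.

Let $O_i(u)$ be the expected time before $\theta$ spent in phase $i$ and in the triangle $\{X+Z^2\leq u\}$. It is finite, and tends to $0$ as $u\to0$. In a phase $j\in\cS_4$ the sum $X+Z^2$ is constant. Counting the jumps into $j$ inside the triangle therefore gives
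\begin{equation}\label{eq:count}
\nu_j\,\frac{1-e^{-\beta u}}{\beta}=\PP(X(\theta)\leq u,\varphi(\theta)=j)\leq\sum_{i\in\cS_2\cup\cS_3}O_i(u)N_{ij}.
\end{equation}
For $i\in\cS_2$, a sojourn in $i$ that meets the triangle starts in it and spends time at most $u$ there. So
\[
O_i(u)\leq u\Big(\PP(X(0)\leq u)+(b+\beta)\sum_{j'\in\cS_+}O_{j'}(u)\Big)=o(u).
\]
For $i\in\cS_3$, from any point of the triangle there is no further jump before $\theta$ with probability at least $e^{-bu}$. The final sojourn spends time at most $u$ in the triangle. So
\[
e^{-bu}O_i(u)\leq u\,\PP(X(\theta)\leq u,\varphi(\theta)=i)=u\,a_i+o(u).
\]
Dividing~\eqref{eq:count} by $u$ and letting $u\to0$ gives $\bnu_4\leq\ba_3\bN_{34}$.\eop

\subsection{Numerical examples}

\begin{exa}\rm
In~\cite[Example 5]{BOP} we have $v_1=(1,1)$, $v_2=(-1,-1)$, $b=\beta=1$, $\bP=[0,\,0.2]$ and $\bnu=[0.2,\,0.6]$. The level $Y$ turns at every trough of $X$. For the final phase $1$, formula~\eqref{eq:bop} gives $0.4-0.3e^{-u}$, which has an impossible atom $0.1$ at zero. In fact, $X(\theta)$ is the maximum of $X(0)$ and the depth of the excursion of $Z^1=Z^2$ below zero. Optional stopping of the martingale $e^{Z^1(t)}h_{\varphi(t)}$, with $h=(2,1)$, gives the law of this depth, and hence
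\[
\PP(\theta<\infty,X(\theta)\leq u,\varphi(\theta)=1)=(0.8-0.6e^{-u})\,\frac{1-e^{-u}}{2-e^{-u}} .
\]
\end{exa}

\begin{exa}\rm
In~\cite[Example 6]{BOP}, phases $1,2,3,4$ have velocities $(1,1)$, $(1,-1)$, $(-1,-1)$, $(-1,1)$, and all four troughs have positive rates. The values printed there give $X(\theta)$ an atom $0.1939-0.1697=0.0242$ at zero in phase $2$, although $c_2>0$. If the only troughs are $3\to2$ and $4\to1$, each at rate $b$, then~\eqref{eq:bop} is exact by Theorem~\ref{th:bop}.
\end{exa}

\section{Conclusions}\label{sec:conc}

Closure of the boundary conditions of~\cite{BOP} under all tilts makes a buffer reflect the velocity at its troughs. For stable buffers with no monotone combination of net inputs, imposing this at every buffer forces the orthant to be the chamber of a finite reflection group. This gives exact stationary distributions in every dimension and, when the trough matrices are invertible, the first-return operator of the SFFM.

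We have not shown that a finite sum of exponentials can arise only from mirrors, and independent buffers show that such a converse would need further hypotheses. It also remains open to remove the invertibility condition from Theorem~\ref{th:green} and to allow zero rates.

\appendix
\section{Appendix}

{\bf Proof of Lemma~\ref{lem:rep}.} Dividing both $\ell_k$ and $\bN_k$ by $\|\alpha_k\|$ leaves $\ell_k\bDelta_k$ unchanged. We use these normalised versions in this proof, and keep the maps $\sigma_k$ as they are.

{\bf Step (i): relations between the $\bDelta_k$.} Clearly $\bDelta_k^2=0$. Fix $k\neq l$ and $m=m_{kl}$, and use the notation of~\eqref{eq:Pi}, where now $\omega=\pi/m$. Let $\eta$ be a direction with $\eta^k,\eta^l>0$. The angles of $\eta$ and $s_k\eta$ lie in $\Pi_1,\ldots,\Pi_{m-1}$, so repeated use of~\eqref{eq:move} gives
\[
\bK[w_{(m-1)}s_k\eta,\,w_{(m-1)}\eta]\;\bN_{k_{m-1}}\cdots\bN_{k_1}=\bN_{k_{m-1}}\cdots\bN_{k_1}\,\bK[s_k\eta,\eta].
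\]
We have $w_{(m-1)}s_k=s_{k_m}w_{(m-1)}$, and the angle of $\eta$ lies in $\Pi_m$. By~\eqref{eq:NK}, the products $\bN_{k_m}\cdots\bN_{k_1}$ and $\bN_{k_{m-1}}\cdots\bN_{k_1}\bN_k$ therefore have the same block $(w_{(m)}\eta,\eta)$. Each of the blocks in~\eqref{eq:NK} is invertible, since $\bN_k$ is. Taking inverses, we see that the rows of direction $\eta$ agree on the two sides of
\[
\bDelta_l\bDelta_k\bDelta_l\cdots=\bDelta_k\bDelta_l\bDelta_k\cdots\qquad(m\text{ factors on each side}).
\]
A row on the left vanishes unless its angle lies in $\Pi_1\cap\Pi_m=(0,\omega)$, and by symmetry the same is true on the right. So this braid relation holds.

Consequently, the product $\bDelta_y$ along a reduced word for $y\in W$ is well defined. Moreover, $\bDelta_y\bDelta_k$ equals $\bDelta_{ys_k}$ if $ys_k$ is longer than $y$, and equals $0$ otherwise.

{\bf Step (ii): comparison with divided differences.} This step follows the nil-Hecke calculation of Kostant and Kumar~\cite{KK} and Billey~\cite{Bil}. Put $(w^*h)(p)=h(p^w)$, where $(p^w-\rho)\cdot v=(p-\rho)\cdot wv$. This is an action of $W$, and $s_k^*h=h\circ\sigma_k$. Since $\ell_k(p)=(\rho-p)\cdot\alpha_k/\|\alpha_k\|$, the operators $\partial_k=\ell_k^{-1}(1-s_k^*)$ are, up to a common sign, the divided differences of $W$. They satisfy $\partial_k^2=0$ and the braid relations, and the resulting operators $\partial_y$, $y\in W$, are linearly independent over the rational functions~\cite[Chapter IV]{Hil}.

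We claim that for every word with product $w$ there are polynomials $q_y$ such that
\[
w^*=\sum_yq_y\partial_y,\qquad \cR_{k_1}\cdots\cR_{k_n}=\Big(\sum_yq_y\bDelta_y\Big)w^* .
\]
This is clear for the empty word. Append a letter $k$, and write $L(p)=\ell_k(p^w)$. Since $s_k^*=1-\ell_k\partial_k$, we get
\begin{align*}
w^*s_k^*&=\sum_yq_y\partial_y-L\sum_yq_y\partial_y\partial_k,\\
\cR_{k_1}\cdots\cR_{k_n}\cR_k&=\Big(\sum_yq_y\bDelta_y-L\sum_yq_y\bDelta_y\bDelta_k\Big)w^*s_k^* .
\end{align*}
The $\partial_y$ and the $\bDelta_y$ obey the same multiplication rule, so the claim follows by induction. By linear independence, the $q_y$ depend only on $w$. Hence so does $\cR_{k_1}\cdots\cR_{k_n}$.\eop

\end{document}
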